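# Inadmissible Gaussian scale mixture estimators that no scale mixture improves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a $d$-variate normal mean, $d\ge3$, with identity covariance and quadratic loss. Maruyama and Strawderman gave a direct treatment of Brown's admissibility boundary for a three-parameter family of scale mixtures of Gaussian priors. We exhibit an explicit scale mixture whose generalized Bayes estimator is inadmissible, yet is not dominated by the generalized Bayes estimator of any scale mixture of centered spherical normals. Its risk can be uniformly close to $d$ while a dominating estimator has risk close to $2$ at the origin. In contrast, every inadmissible member of the three-parameter family is dominated by a scale mixture estimator. Changing one exponent in the example gives an admissible estimator for which Blyth's method fails under every reweighting of the mixing measure. We find the exact exponent at which this failure begins.

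## 1. Introduction

Brown (1971) showed that, under spherical symmetry and bounded risk, one integral decides whether a generalized Bayes estimator of a normal mean is admissible. Maruyama and Strawderman (2021), MS below, gave a direct proof for a family of scale mixtures of Gaussian priors. This paper establishes two limits on what can be done with scale mixtures, one on each side of Brown's boundary.

Let $X\sim N_d(\mu,I)$ with $d\ge3$, and let $R(\mu,\delta)=E\|\delta(X)-\mu\|^2$. Write
$$n=d/2,\qquad t=\|x\|^2/2,\qquad \lambda=1/(g+1).$$
A scale mixture is a prior
$$\pi(d\mu)=\int_{[0,\infty)}N_d(0,gI)(d\mu)\,\Pi(dg),\qquad 0<\int(g+1)^{-n}\,\Pi(dg)<\infty.\tag{1.1}$$
Let $\nu$ be the image of $(g+1)^{-n}\Pi(dg)$ under $g\mapsto\lambda$. The marginal density, up to a constant, and the generalized Bayes estimator are
$$m(t)=\int e^{-\lambda t}\,\nu(d\lambda),\qquad \delta_\pi=\{1-\psi(t)\}x,\qquad \psi=-m'/m.\tag{1.2}$$
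Let $\mathcal G$ be the class of all estimators (1.2) with $\nu$ a finite non-zero measure on $[0,1]$. Mass at $\lambda=0$ represents a flat component of the prior, so $\mathcal G$ also contains $X$.

We use Brown's result in the form quoted by MS.

> **Theorem (Brown, 1971).** Let a spherically symmetric prior have marginal density proportional to $m(\|x\|^2/2)$. Its generalized Bayes estimator is inadmissible if
> $$\int_1^\infty\frac{dt}{t^nm(t)}<\infty.\tag{1.3}$$
> The estimator is admissible if this integral diverges and its risk is bounded.

MS study the mixing densities
$$\pi(g;a,b,c)=(g+1)^a\Big(\frac g{g+1}\Big)^b\{\log(g+1)+1\}^c,\qquad a<n-1,\ b>-1,\ c\in\mathbb R.\tag{1.4}$$
For these, (1.3) holds exactly when $a>0$, or $a=0$ and $c>1$.

Their admissibility proofs apply the method of Blyth (1951) to reweightings of $\Pi$. Let $r(g,\delta)$ be the Bayes risk of $\delta$ under $N_d(0,gI)$. If $0<\int h^2\,d\Pi<\infty$, let $\delta_h$ be the Bayes estimator for the mixing measure $h^2\Pi$, and put
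$$\Delta(h)=\int\{r(g,\delta_\pi)-r(g,\delta_h)\}\,h^2(g)\,\Pi(dg).$$
MS construct sequences $h_i\uparrow1$ with $\Delta(h_i)\to0$.

Their inadmissibility proof uses the Riccati equation of Dasgupta and Strawderman (1997). The improvement it produces is itself inadmissible, and their Remark 2.1 raises the problem of finding an admissible one. The natural place to look is $\mathcal G$. It contains the Bayes improvements on $X$ of Strawderman (1971) and the scale mixture constructions of Fourdrinier, Strawderman and Wells (1998). It also contains the improvement on the James–Stein estimator due to Kubokawa (1991).

In recent work, Maruyama and Takemura (2025) give further improvements on the James–Stein estimator, and Roshka (2026) treats a non-spherical prior that Brown's radial tests leave undecided. The closest negative result we know is that of Brown (1988): the unbiased estimate of risk cannot detect the inadmissibility of the positive-part James–Stein estimator. We know of no earlier example of an inadmissible member of $\mathcal G$ whose risk function cannot be improved within $\mathcal G$.

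Our examples form one family. For $\gamma\in\mathbb R$ and an integer $k_0\ge1$, let $\Pi$ be the discrete measure
$$\Pi(\{g_k\})=k^{\gamma-d/2}\exp\{k^2+(d-2)k\},\qquad g_k=e^{k^2}-1,\qquad k\ge k_0.\tag{1.5}$$

**Theorem 1.1.** *Let $d\ge3$ and let $\Pi$ be given by (1.5). Then $\delta_\pi$ has bounded risk, and the following hold.*

1. *If $\gamma\le1$, then $\delta_\pi$ is admissible, and there are $h_i\uparrow1$ with $\Delta(h_i)\to0$.*
2. *If $1<\gamma\le2$, then $\delta_\pi$ is admissible, but there is $\kappa>0$ such that $\Delta(h)\ge\kappa\,h^2(g_{k_0})$ whenever $0<\int h^2\,d\Pi<\infty$.*
3. *If $\gamma>2$, then $\delta_\pi$ is inadmissible, but every other member of $\mathcal G$ has strictly larger risk than $\delta_\pi$ at some $\mu$.*

Part 3 is the main result. The improvement that scale mixtures miss can be large.

**Corollary 1.1.** *For every $d\ge3$ and $\varepsilon>0$ there is a prior (1.1) such that*

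- *$|R(\mu,\delta_\pi)-d|<\varepsilon$ for all $\mu$;*
- *some estimator dominating $\delta_\pi$ has risk less than $2+\varepsilon$ at $\mu=0$;*
- *no member of $\mathcal G$ dominates $\delta_\pi$.*

The phenomenon in Part 3 also occurs for smooth positive mixing densities (Remark 2.1). It does not occur in the family (1.4).

**Theorem 1.2.** *Let $d\ge3$, and let the mixing density be (1.4) with $a>0$, or with $a=0$ and $c>1$. For every $\varepsilon>0$ there is a mixing density $\pi^*(g)$, with $|\pi^*(g)/\pi(g;a,b,c)-1|\le\varepsilon$, whose generalized Bayes estimator has strictly smaller risk than $\delta_\pi$ at every $\mu$.*

Thus Corollary 2.1 of MS can be strengthened to domination within $\mathcal G$, and the strengthened statement is false for general mixing measures satisfying (1.3).

Section 2 gives a general obstruction to improvement within $\mathcal G$ and deduces Part 3 and Corollary 1.1. Section 3 proves Parts 1 and 2. Appendix A proves Theorem 1.2, and Appendix B collects the technical lemmas.

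## 2. Inadmissibility

### 2.1. Two expressions for the risk

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line, and $\ell=\ell(t)=\log(t+2)$.

Under the probability measure $e^{-\lambda t}\nu(d\lambda)/m(t)$, the variable $\lambda$ has mean $\psi$, variance $-\psi'$ and third central moment $\psi''$. Hence $0\le\psi\le1$ and $-1\le\psi'\le0$. If
$$m(t)\ge\kappa(1+t)^{-n}\qquad(t\ge0),\tag{2.1}$$
then the monotonicity of $\psi$ gives
$$t\psi(t)\le\log\{m(0)/m(t)\}\le C\ell(t).\tag{2.2}$$
In that case $\|\delta_\pi-x\|=\sqrt{2t}\,\psi$ is bounded, and so is the risk.

For bounded $\chi$, conditioning on $X$ gives the Gaussian-prior risk formula used by Efron and Morris (1973):
$$r\big(g,\{1-\chi(t)\}x\big)=d(1-\lambda)+\frac{2\lambda^n}{\Gamma(n)}\int_0^\infty t^n\{\chi(t)-\lambda\}^2e^{-\lambda t}\,dt.\tag{2.3}$$

For a competitor $\delta^*=\delta_\pi-\xi(t)x$, put $J=t^nm\xi$. The identity of Stein (1981) gives $R(\mu,\delta^*)-R(\mu,\delta_\pi)=E_\mu S(\|X\|^2/2)$, where
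$$S=2t\xi^2+4t\psi\xi-4n\xi-4t\xi'=\frac{2J\xi-4J'}{t^{n-1}m}.\tag{2.4}$$
Note that $J\xi=t^nm\xi^2\ge0$. If $\delta^*\in\mathcal G$, we write $\nu^*,m^*,\psi^*$ for the quantities in (1.2). Then $\xi=\psi^*-\psi$, and
$$|S|\le C(1+t),\qquad |J'|\le C(1+t)^n.\tag{2.5}$$

### 2.2. A general obstruction for mixture priors

Let
$$p(y)=\frac1{1+e^y}=-\frac d{dy}\log(1+e^{-y}).$$
After an affine change of $t$, the function $1+e^{-y}$ is the marginal of a flat prior plus one Gaussian. The next theorem applies when $m$ has this shape, accurately enough, at infinitely many scales.

**Theorem 2.1.** *Let the prior (1.1) satisfy (2.1). For sequences $G_k\ge1$ and $T_k\to\infty$, put*
$$t_k=G_kT_k,\qquad N_k=t_k^n\,m(t_k)/G_k,\qquad \Psi_k(y)=G_k\,\psi(t_k+G_ky).$$
*Suppose that $1\le N_k\le t_k^{1/3}$ for large $k$, and that*
$$N_k\sup_{|y|\le500}\big\{|\Psi_k-p|+|\Psi_k'-p'|\big\}\to0.\tag{2.6}$$
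*If $\delta^*\in\mathcal G$ and $R(\mu,\delta^*)\le R(\mu,\delta_\pi)$ for all $\mu$, then $\delta^*=\delta_\pi$.*

The proof shows that domination forces $J$ to be positive and almost increasing near $t_k$. The following lemma says that no Laplace transform $m^*$ can behave in this way. It uses a classical device of moment theory, namely a non-negative polynomial with double zeros at the atoms.

**Lemma 2.1.** *Let $f(y)=\int e^{-sy}\sigma(ds)$, where $\sigma$ is a finite positive measure with compact support in $[0,\infty)$. Let $K=-f'-pf$. It is impossible that both $K>0$ and $K'\ge-K/200$ hold throughout $[-5,0]$.*

*Proof.* Suppose both hold. Put $z=e^{-y}$. Since $p'=-p(1-p)$,
$$Q:=K'+(1-p)K=-f''-f'=\int s(1-s)z^s\,\sigma(ds).$$
This is concave in $z$, because its second derivative is $-\int s^2(1-s)^2z^{s-2}\sigma(ds)$.

As $1-p(-5)=1/(1+e^5)>1/200$, we have $Q(-5)\ge0$. Also $Q(0)\ge0.495K(0)$. Concavity gives
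$$\int_{-5}^0Q\,dy\ge Q(0)\int_{-5}^0\frac{e^5-e^{-y}}{e^5-1}\,dy\ge4Q(0)\ge1.98K(0).$$
On the other hand, $K\le e^{1/40}K(0)$ on $[-5,0]$, and $\int_{-\infty}^0(1-p)\,dy=\log2$. Hence
$$\int_{-5}^0Q\,dy\le K(0)+e^{1/40}K(0)\log2<1.72K(0),$$
a contradiction. ∎

*Proof of Theorem 2.1.* Suppose $\delta^*\ne\delta_\pi$. Take $k$ large, and write $t=t_k+G_ky$ and $\Xi(y)=G_k\xi(t)$. By Lemma B.3, uniformly for $-5\le y\le500$,
$$t^nm\le CG_kN_k,\qquad J\ge\kappa,\qquad G_kJ'(t)\ge J\Xi/2-o(1).$$
The first two inequalities give
$$\Xi\ge\kappa/N_k.\tag{2.7}$$
Divide the third by $J$, and use
$$\frac{G_kJ'}J=\frac n{T_k+y}-\Psi_k+\frac{\Xi'}\Xi.$$
For some $\epsilon_k\to0$ we obtain
$$\Xi'/\Xi\ge p+\Xi/2-\epsilon_k\qquad(-5\le y\le500).\tag{2.8}$$
Consequently $(e^{-\epsilon_ky}/\Xi)'\le-e^{-\epsilon_ky}/2$. Integrating from $y$ to $500$ and using $\Xi>0$ gives
$$\Xi\le1/250+o(1)\qquad(-5\le y\le0).\tag{2.9}$$

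Now let $f(y)=m^*(t_k+G_ky)$, which has the form required in Lemma 2.1. Then $K=f\zeta$, where
$$\zeta=-f'/f-p=\Xi+(\Psi_k-p).$$
By (2.6) and (2.7), $\zeta=\Xi\{1+o(1)\}$ and $\zeta'=\Xi'+o(\Xi)$. So $K>0$, and (2.8) gives $\zeta'/\zeta\ge p-o(1)$. With (2.9),
$$\frac{K'}K=-p-\zeta+\frac{\zeta'}\zeta\ge-\frac1{250}-o(1)\qquad(-5\le y\le0).$$
For large $k$ this contradicts Lemma 2.1. ∎

### 2.3. The example

For the measure (1.5), put
$$G_k=e^{k^2},\quad A_k=G_k^{-n}\Pi(\{g_k\}),\quad T_k=\log\frac{A_k}{A_{k+1}},\quad I_k=[G_k,G_{k+1}).\tag{2.10}$$
Then $m=\sum_km_k$ with $m_k(t)=A_ke^{-t/G_k}$. In the variable $y=t/G_k-T_k$ we have $m_k=A_{k+1}e^{-y}$. Near $y=0$ the next component $m_{k+1}$ is almost the constant $A_{k+1}$, and all others are negligible.

By Lemma B.1(3), condition (2.1) holds for every $\gamma$, so the risk is bounded. The same part of the lemma shows that (1.3) holds if and only if $\gamma>2$.

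*Proof of Theorem 1.1, Part 3.* Brown's theorem gives inadmissibility. By Lemma B.1(4), $N_k\asymp k^\gamma$ and the supremum in (2.6) is $O(e^{-k})$. Hence Theorem 2.1 applies. ∎

*Proof of Corollary 1.1.* Take $\gamma=3$ and let $k_0\to\infty$. The third assertion is Part 3 of Theorem 1.1.

The constants in Lemma B.1 do not depend on $k_0$, and $m(0)$ is bounded in $k_0$. We therefore have $\psi\le1/G_{k_0}$ everywhere, and $\psi\le C\ell/t$ for $t\ge G_{k_0}$, with $C$ independent of $k_0$. Hence $\sup_x\|\delta_\pi-x\|\to0$, and the risk tends to $d$ uniformly.

For the second assertion we use an improvement of the Riccati type, as in Section 2 of MS. Let
$$H(t)=\int_t^\infty\frac{ds}{s^nm(s)},\qquad \xi=\frac1{t^nmH}.$$
Then $J=1/H$ and $J'=J\xi$. Since $m$ is decreasing, $0<\xi\le(n-1)/t$, and it follows that $|t\xi'|\le C(1+1/t)$. Stein's identity thus applies for $d\ge3$. It gives $S=-2t\xi^2<0$, so $\delta_\pi-\xi x$ dominates $\delta_\pi$.

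We have $e^{-t/G_{k_0}}\le m(t)/m(0)\le1$. Also $m(0)H(G_{k_0})\le C\sum_{k\ge k_0}k^{-2}\to0$. Thus $\xi(t)\to(n-1)/t$ for each $t>0$. By dominated convergence, the risk reduction at the origin tends to $E_0\{(d-2)^2/\|X\|^2\}=d-2$. ∎

**Remark 2.1.** Atoms are not essential in Part 3. Spread each mass $A_k$ of $\nu$ smoothly over $[(1-e^{-2k})/G_k,\,1/G_k]$, and then add the mixing density $(g+1)^{-1}$. The resulting mixing density is smooth and positive.

Both operations increase $m$, so (1.3) and (2.1) persist. In (B.1), the first operation changes the $k$th term by $O(ke^{-2k})$ and leaves the bounds on the other terms valid. The second adds $O(t_k^{-n}/A_{k+1})=O(e^{-k})$. So Theorem 2.1 still applies.

## 3. Admissibility

For $\gamma\le2$, admissibility follows from Brown's theorem and the start of Section 2.3. It remains to study $\Delta(h)$. We keep the notation (2.10), and write $\lambda_j=1/G_j$ and $t_k=G_kT_k$.

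### 3.1. A lower bound for Blyth's method

**Theorem 3.1.** *Let $\Pi$ be given by (1.5) with $\gamma>1$. There is an estimator $\delta'$ such that $r(g_j,\delta')<r(g_j,\delta_\pi)$ for every $j\ge k_0$.*

Since $\delta_h$ minimizes the Bayes risk under $h^2\Pi$, this gives
$$\Delta(h)\ge\sum_jh^2(g_j)\,\Pi(\{g_j\})\{r(g_j,\delta_\pi)-r(g_j,\delta')\}\ge\kappa\,h^2(g_{k_0}),$$
which is Part 2 of Theorem 1.1.

*Proof of Theorem 3.1.* We shrink slightly more on $V_k=[t_k,t_k+G_k]$ for each $k\ge k_1$, where $k_1$ is large. This helps component $k$ and harms component $k+1$, which is compensated on $V_{k+1}$. The constants below do not depend on $k_1$.

For $k\ge k_1$ the sets $V_k\subset I_k$ are disjoint and $A_k$ is decreasing. By Lemma B.1(4), $1/4\le G_k\psi\le2/3$ on $V_k$. Hence $|\lambda_j-\psi|\ge1/(5G_k)$ there, for every $j$. Put
$$F_{kj}=\int_{V_k}t^nm_j(\lambda_j-\psi)\,dt.$$
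Then $F_{kj}>0$ for $j\le k$ and $F_{kj}<0$ for $j>k$. The definition of $\psi$ gives $\sum_jF_{kj}=0$. By Lemma B.1(1) and (2),
$$F_{kk}\ge\kappa G_kk^\gamma,\qquad \sum_{j<k}F_{kj}\le Ce^{-k}F_{kk},\qquad |F_{kj}|\le C\frac{A_j}{A_{k+1}}F_{kk}\quad(j>k).$$
The second bound and the zero sum imply $|F_{k,k+1}|\le(1+Ce^{-k})F_{kk}$.

Let $\xi=\beta_k/F_{kk}$ on $V_k$ for $k\ge k_1$, where $\beta_k\in[1/2,1]$, and let $\xi=0$ elsewhere. Put $\delta'=\delta_\pi-\xi x$. On $V_k$ we have $\xi\le Ck^{-\gamma}|\lambda_j-\psi|$ for every $j$. By (2.3), $r(g_j,\delta_\pi)-r(g_j,\delta')$ is a positive multiple of
$$D_j=\int_0^\infty t^nm_j\Big\{\xi(\lambda_j-\psi)-\frac{\xi^2}2\Big\}dt\ \ge\ \sum_{k\ge k_1}\frac{\beta_k}{F_{kk}}\big(F_{kj}-Ck^{-\gamma}|F_{kj}|\big).$$

For large $k_1$, every term with $k\ge j$ is positive. So $D_j>0$ for $j\le k_1$. For $j>k_1$:

- the term $k=j$ is at least $\beta_j-Cj^{-\gamma}$;
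- the term $k=j-1$ is at least $-\beta_{j-1}-Cj^{-\gamma}$;
- the terms $k\le j-2$ sum to at least $-CjA_j/A_{j-1}\ge-Cje^{-j}$.

Thus $D_j>\beta_j-\beta_{j-1}-C_1j^{-\gamma}$ for a constant $C_1$. Choose
$$\beta_k=\frac12+C_1\sum_{k_1<j\le k}j^{-\gamma}.$$
Since $\gamma>1$, all $\beta_k$ are at most $1$ when $k_1$ is large. Then every $D_j$ is positive. ∎

### 3.2. On the boundary of the method

We now show that the condition $\gamma>1$ is sharp. The sequence $h_i$ is a discrete version of the one in Appendix A of MS.

*Proof of Theorem 1.1, Part 1.* Let $u_j=h(g_j)$ be non-increasing and eventually zero, with $u_{k_0}=1$. Put
$$q_j=m_j/m,\qquad P_k=\sum_{j\le k}q_j,\qquad \Lambda_k=\sum_{j\le k}q_j\lambda_j.$$
By (2.3),
$$\Delta(h)=\frac2{\Gamma(n)}\int_0^\infty t^nm\,\frac{\{\sum_ju_j^2q_j(\lambda_j-\psi)\}^2}{\sum_ju_j^2q_j}\,dt.$$
Summation by parts shows that the sum in braces equals
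$$\sum_k(u_k^2-u_{k+1}^2)\sum_{j\le k<l}q_jq_l(\lambda_j-\lambda_l).$$
This lies between $0$ and $2\sum_ku_k(u_k-u_{k+1})(1-P_k)\Lambda_k$. The denominator is at least $u_k^2P_k$ for every $k$. Therefore
$$\Delta(h)\le C\int_0^\infty\Big\{\sum_k(u_k-u_{k+1})\varphi_k\Big\}^2dt,\qquad \varphi_k=\Big(\frac{t^nm}{P_k}\Big)^{1/2}(1-P_k)\Lambda_k.\tag{3.1}$$

We bound $\varphi_k$ using Lemma B.1(1) and (2). For all $t$ we have $m(1-P_k)\le CA_{k+1}$.

For $t\le G_k$ we have $m_k\ge A_k/e$, so $P_k\ge\kappa$ and $1-P_k\le Ce^{-k}$. Also $\Lambda_k\le\psi\le C\ell/t$. Hence
$$\varphi_k^2\le Ce^{-k}A_{k+1}t^{n-2}\ell^2.$$

For $t\ge G_k$, put $y=t/G_k-T_k$. Then $mP_k\le Cm_k$, $\Lambda_k\le CP_k/G_k$ and $1-P_k\le\min(1,Ce^y)$. Hence
$$\varphi_k^2\le CG_k^{-2}A_{k+1}t^ne^{-|y|}.$$

Integrating these bounds gives
$$\int_{I_k}\varphi_k^2\,dt\le Ck^\gamma,\qquad \int_{(0,\infty)\setminus I_k}\varphi_k^2\,dt\le Ck^\gamma e^{-k/2}.$$
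Split each $\varphi_k$ in (3.1) accordingly. The parts on the disjoint sets $I_k$ are orthogonal. For the remaining parts, use the triangle inequality in $L^2$ and then the Cauchy–Schwarz inequality. This yields
$$\Delta(h)\le C\sum_kk^\gamma(u_k-u_{k+1})^2.$$

Let $s_k=\sum_{k_0\le j<k}j^{-\gamma}$, and for $i>k_0$ let $h_i(g_k)=\max(0,1-s_k/s_i)$. If $\gamma\le1$, then $s_i\to\infty$. Thus $h_i\uparrow1$ and $\Delta(h_i)\le C/s_i\to0$. ∎

## 4. Concluding remarks

For the family (1.5), reweighting the mixing measure proves admissibility exactly when $\gamma\le1$, whereas admissibility holds exactly when $\gamma\le2$. The method of MS therefore cannot give Brown's theorem for all scale mixtures, even with bounded risk. This does not exclude Blyth sequences of other forms.

For $\gamma>2$, every improvement on $\delta_\pi$, and in particular every admissible one, lies outside $\mathcal G$. For the inadmissible densities in (1.4), Theorem 1.2 gives improvements inside $\mathcal G$, although those constructed there are themselves inadmissible. We have not characterized all mixing measures that can be improved within $\mathcal G$. For example, Theorem 2.1 does not cover atoms on a geometric grid.

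## Appendix A. Proof of Theorem 1.2

For a smooth function $f$ on $[0,\infty)$, put
$$\mathcal Jf=-t^n(f'+\psi f)=-t^nm\,(f/m)'.$$
We construct $f$ with $(\mathcal Jf)'>0$ on $(0,\infty)$ and then perturb $m$ in the direction $f$.

### A.1. The tail

Let $\alpha=n-1-a$ and $L=1+\log t$. For $j=0,1,2$,
$$(-1)^jm^{(j)}(t)=t^{-\alpha-j}L^c\int_0^tz^{\alpha+j-1}e^{-z}\Big(1-\frac zt\Big)^b\Big(1-\frac{\log z}L\Big)^c dz.$$
Expand the last factor on $t^{-1/2}\le z\le t^{1/2}$. The rest of the range, and the factor $(1-z/t)^b$, contribute errors bounded by a negative power of $t$. So the integral equals
$$\Gamma(\alpha+j)-\frac{c\,\Gamma'(\alpha+j)}L+\binom c2\frac{\Gamma''(\alpha+j)}{L^2}+O(L^{-3}).$$

Put $\theta=t\psi$. Both $\theta$ and $t\theta'=\theta+\theta^2-t^2m''/m$ are polynomials of degree at most two in $1/L$, up to $O(L^{-3})$. The first terms of $\theta$ follow from $\Gamma(\alpha+1)=\alpha\Gamma(\alpha)$. Since $t\theta'=d\theta/dL$, integration then identifies the coefficients of $t\theta'$:
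$$\theta=\alpha-c/L+O(L^{-2}),\qquad t\theta'=c/L^2+O(L^{-3}).$$

Let $f_0$ be the function $m$ for the mixing density $\pi(g;a/2,b,c)$ if $a>0$, and for $\pi(g;0,b,(c+1)/2)$ if $a=0$. This density is at most $\pi(g;a,b,c)$. With $\theta_0=-tf_0'/f_0$ we have $\mathcal Jf_0=t^{n-1}f_0(\theta_0-\theta)$ and
$$t(\mathcal Jf_0)'=t^{n-1}f_0\big\{(n-1-\theta_0)(\theta_0-\theta)+t(\theta_0-\theta)'\big\}.$$

If $a>0$, the braces tend to $a^2/4$, and $t^{n-1}f_0\asymp t^{a/2}L^c$. If $a=0$, the braces are asymptotic to $(c-1)^2/(4L^2)$, and $t^{n-1}f_0\asymp L^{(c+1)/2}$. In both cases $\mathcal Jf_0\to\infty$, and $(\mathcal Jf_0)'\ge t^{-2}$ for large $t$.

### A.2. Correction on a bounded interval

Choose a smooth function on $(0,\infty)$ with positive derivative, equal to $t^n$ near $0$ and to $\mathcal Jf_0$ for large $t$. It can be written as $\mathcal Jf_1$, where $f_1$ is smooth on $[0,\infty)$ and $f_1-f_0$ has bounded support. Then
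$$(\mathcal Jf_1)'\ge\kappa\,t^{n-1}(1+t)^{-n-1}.$$
Consider the Banach space of $C^2$ functions with finite norm
$$\|f\|_*=\sup_{t\ge0}(1+t)^{n+2}\big(|f|+|f'|+|f''|\big).$$
In this space, $|(\mathcal Jf)'|\le C\|f\|_*\,t^{n-1}(1+t)^{-n-1}$.

Let $\mathcal E$ be the subspace of functions $\int_{1/3}^{2/3}e^{-\lambda t}\omega(\lambda)\,d\lambda$ with $\omega$ bounded. A continuous linear functional vanishing on $\mathcal E$ vanishes on $e^{-\lambda t}$ for $\lambda\in[1/3,2/3]$. By analyticity in $\lambda$, it does so for all $\lambda>0$. It therefore vanishes on $e^{-t}F(e^{-t})$ for polynomials $F$, and hence for all $F\in C^2[0,1]$.

The function $f_1-f_0$ has this form. By the Hahn–Banach theorem it lies in the closure of $\mathcal E$. So there is $f_2\in\mathcal E$ for which $f=f_0+f_2$ satisfies $(\mathcal Jf)'>0$ on $(0,\infty)$.

### A.3. The improved estimator

The density of $\nu$ is bounded below on $[1/3,2/3]$. For small $\eta>0$, the function $m^*=m+\eta f$ therefore comes from a mixing density $\pi^*$ with $|\pi^*(g)/\pi(g;a,b,c)-1|\le C\eta$.

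Let $u=m^*/m$. Then $\xi=-u'/u$ and $J=\eta\,\mathcal Jf/u$, so
$$J'=\eta(\mathcal Jf)'/u+J\xi>J\xi\ge0.$$
By (2.4), $S<0$ on $(0,\infty)$. ∎

## Appendix B. Lemmas

**Lemma B.1.** *Let $\Pi$ be given by (1.5), with the notation of (2.10) and Theorem 2.1. The following hold with constants depending only on $d$ and $\gamma$.*

1. *$A_{k+1}\asymp k^{\gamma-n}G_k^{1-n}$, $\ T_k=(d-2)k+O(1)$, and $\sum_{j>k}A_j\le CA_{k+1}\le Ce^{-k}A_k$.*
2. *$\sum_{j<k}m_j(t)\le CG_k^{-3}m_k(t)$ for $t\ge G_k$.*
3. *$m(t)\ge\kappa t^{-n}$ on $I_k$, and $\int_{I_k}dt/\{t^nm(t)\}\asymp k^{1-\gamma}$.*
4. *For large $k$, $N_k\asymp k^\gamma$, and $|\Psi_k-p|+|\Psi_k'-p'|\le Ce^{-k}$ on $|y|\le500$.*

*Proof.* [Part 1] Direct calculation gives $A_{k+1}=e^{n-1}(k+1)^{\gamma-n}G_k^{1-n}$. The other assertions follow, since $d-2\ge1$.

[Part 2] For $t\ge G_k$ we have $t(1/G_{k-1}-1/G_k)\ge e^{2k-1}-1$. The ratio of the sum to $m_k$ is thus at most $CA_k^{-1}\exp(1-e^{2k-1})\le CG_k^{-3}$.

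[Part 3] On $I_k$ we have $A_{k+1}/e\le m_{k+1}\le A_{k+1}$. Parts 1 and 2 then give $m\asymp A_{k+1}(1+e^{T_k-t/G_k})$, which implies the lower bound. The integral is comparable to
$$k^{n-\gamma}\int_1^{e^{2k+1}}\frac{d\tau}{\tau^n(1+e^{T_k-\tau})}.$$
For large $k$, the range $\tau\ge T_k$ contributes an amount comparable to $T_k^{1-n}$ to the last integral. The range $\tau\le T_k$ contributes $O(T_k^{-n})$.

[Part 4] For $|y|\le500$ and $i=0,1,2$,
$$\frac{d^i}{dy^i}\frac{m(t_k+G_ky)}{A_{k+1}}=\frac{d^i}{dy^i}(1+e^{-y})+O(e^{-k}).\tag{B.1}$$
Indeed, the $k$th term of $m$ gives exactly $e^{-y}$. The next term gives $1$, with error $O(ke^{-2k})$ in each derivative. Later terms contribute $O(e^{-k})$ by Part 1. Earlier terms contribute $O(G_k^{i-3})$ by Part 2. Both assertions follow from (B.1) and Part 1. ∎

**Lemma B.2.** *Assume (2.1). Let $\delta^*\in\mathcal G$ satisfy $R(\mu,\delta^*)\le R(\mu,\delta_\pi)$ for all $\mu$. Then, for large $t$,*
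$$J'\ge J\xi/2-Ct^{n-5/2}\ell^3m.$$

*Proof.* We first bound $\psi^*$. Apply (2.3) with $\lambda=1/s$, $s\ge1$, and use (2.2):
$$\int_0^\infty t^n(\psi^*-1/s)^2e^{-t/s}dt\le\int_0^\infty t^n(\psi-1/s)^2e^{-t/s}dt\le Cs^{n-1}\ell(s)^2.$$
If $\psi^*(s)>1/s$, monotonicity bounds the left side below by $\kappa s^{n+1}\{\psi^*(s)-1/s\}^2$. In all cases, therefore, $\psi^*(s)\le C\ell(s)/s$.

Next we bound derivatives. Let $t\ge2$ and $w=t/(2\ell)$. Under the probability measure $e^{-\lambda t}\nu^*(d\lambda)/m^*(t)$,
$$Ee^{w\lambda}=\frac{m^*(t-w)}{m^*(t)}\le\exp\{w\psi^*(t/2)\}\le C.$$
So $E\lambda^j\le C(\ell/t)^j$ for $j\le3$. The same holds for $\nu$. Hence
$$|\psi^{(j)}|+|\xi^{(j)}|\le C(\ell/t)^{j+1}\qquad(j=0,1,2),$$
and (2.4) gives $|S'|\le C\ell^3/t^2$.

Finally, let $\|\mu\|^2/2=t$ be large, and put $U=\|X\|^2/2$. Then $E_\mu|U-t|\le C\sqrt t$ and $\Pr_\mu(U<t/2)\le Ce^{-\kappa t}$. Use the bound on $S'$ when $U\ge t/2$, and (2.5) otherwise. This gives
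$$S(t)\le E_\mu S(U)+C\ell^3t^{-3/2}\le C\ell^3t^{-3/2}.$$
By (2.4), this is the assertion. ∎

**Lemma B.3.** *Assume the hypotheses on the prior in Theorem 2.1. Let $\delta^*\in\mathcal G$, $\delta^*\ne\delta_\pi$, satisfy $R(\mu,\delta^*)\le R(\mu,\delta_\pi)$ for all $\mu$. There are $\kappa>0$ and $\eta_k\to0$ such that, for large $k$ and $t=t_k+G_ky$ with $-5\le y\le500$,*
$$t^nm\le CG_kN_k,\qquad J\ge\kappa,\qquad G_kJ'\ge G_kJ\xi/2-\eta_k.$$

*Proof.* On $|y|\le500$ we have $t/t_k\to1$, and $\Psi_k$ is bounded. So $m(t)\le Cm(t_k)$, which is the first inequality. Since $G_k\le t_k$, Lemma B.2 gives
$$G_kJ'\ge G_kJ\xi/2-\eta_k\ge-\eta_k\qquad(|y|\le500),\tag{B.2}$$
where $\eta_k=CN_kt_k^{-1/2}\ell(t_k)^3\to0$. It remains to bound $J$ below.

Let $B_k=\{\mu:\|\mu\|^2/2\le t_k-6G_k\}$, and let $v_k(t)$ be its posterior probability under $\pi$. The prior mass of $B_k$ is finite. Integrating the risk inequality over $B_k$, and using (2.4) and (2.5), gives
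$$\int_0^\infty J'v_k\,dt\ge\frac12\int_0^\infty t^nm\xi^2v_k\,dt.$$
As $v_k\to1$ pointwise and $\xi\not\equiv0$, Fatou's lemma yields
$$\liminf_k\int_0^\infty J'v_k\,dt>0.\tag{B.3}$$

We now localize this integral. For every $x$,
$$\int e^{-\|x-\mu\|^2/4}\,\pi(d\mu)\le C\int(g+2)^{-n}\,\Pi(dg)<\infty.$$
Together with (2.1), this gives
$$\Pr\big(\|\mu-x\|\ge\rho\mid x\big)\le C(1+t)^ne^{-\rho^2/4}.\tag{B.4}$$

Put $t^-=t_k-7G_k$ and $t^+=t_k-5G_k$. By (2.2), $T_k\Psi_k(0)=t_k\psi(t_k)\le C\ell(t_k)$, so $T_k\le C\ell(t_k)$. For $t\notin[t^-,t^+]$, the distance $\rho$ from $x$ to the boundary of $B_k$ therefore satisfies
$$\rho\ge G_k/\sqrt{2t_k}=\sqrt{t_k/2}\,/\,T_k\ge t_k^{1/3}.$$
By (2.5) and (B.4),
$$\int_0^{t^-}|J'|(1-v_k)\,dt+\int_{t^+}^\infty|J'|\,v_k\,dt\to0.$$
On $[t^-,t^+]$, (B.2) and $0\le v_k\le1$ give $J'v_k\le J'+\eta_k/G_k$. Since $J(0)=0$,
$$\int_0^\infty J'v_k\,dt\le J(t^+)+2\eta_k+o(1).$$
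By (B.3), $J(t^+)$ is bounded below by a positive constant for large $k$. Finally, (B.2) gives $J\ge J(t^+)-505\eta_k$ for $-5\le y\le500$. ∎

## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, Vol. 1, 299–324. Springer.

Dasgupta, A. and Strawderman, W. E. (1997). All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown. *Ann. Statist.* **25**, 1208–1221.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68**, 117–130.

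Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26**, 660–671.

Kubokawa, T. (1991). An approach to improving the James–Stein estimator. *J. Multivariate Anal.* **36**, 121–126.

Maruyama, Y. and Strawderman, W. E. (2021). A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors. arXiv:2110.01945.

Maruyama, Y. and Takemura, A. (2025). A new perspective on dominating the James–Stein estimator. arXiv:2509.17504.

Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42**, 385–388.
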